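# A Short Geometric Proof of the Frank–Wolfe Lower Bound on Strongly Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Halbey, Deza, Zimmer, Roux, Stellato and Pokutta that Frank–Wolfe (FW) with exact line search or short steps can need $\Omega(\sqrt{\mu D^2/\varepsilon})$ iterations for a smooth, $\mu$-strongly convex function on a smooth, strongly convex set of diameter $D$, in every dimension $d\ge2$. We keep their instance and their idea of building the trajectory backward. Their expansions and polynomial estimates are replaced by one comparison of inner products along a chord of the unit circle. The resulting lower bound on the primal gap after $t$ iterations is $\mu D^2/(32(t+2)^2)$.

## 1. Introduction

Consider the problem

$$\min_{x\in\mathcal X} f(x)\tag{$\mathcal P$}$$

for a smooth convex function $f$ and a compact convex set $\mathcal X\subset\mathbb R^d$. In each iteration, the FW algorithm (Frank & Wolfe, 1956) asks a Linear Minimization Oracle (LMO) for a minimizer of the linearization of $f$ over $\mathcal X$ and moves toward it. If $f$ and $\mathcal X$ are both strongly convex, then $\mathcal O(1/\sqrt\varepsilon)$ iterations suffice for accuracy $\varepsilon$ (Garber & Hazan, 2015).

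Halbey et al. (2026a, Theorem 6) proved that this rate cannot be improved, even for the squared distance to a boundary point of the unit ball. They encode an iterate by its distance $r$ to the optimizer and its contraction factor $s$, derive a recurrence for $(r,s)$, and invert it. The core of their proof, Lemmas 14 and 15, shows that for small $r$ the inverse preserves the thin band

$$1-\tfrac43r+r^2\le s\le 1-\tfrac43r+\tfrac52r^2 .$$

This takes expansions with explicit remainders and coefficient bounds for polynomials of degree up to ten.

We show that the slow trajectory need not be located so precisely. Undoing an FW step amounts to choosing an endpoint of a chord. If we always take the endpoint nearer to the optimizer, the required estimate follows from the order of the points on that chord.

**Contributions**

1. We construct FW predecessors directly in the ball, within a region that a one-line inequality shows to be preserved (Lemma 2).
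2. We deduce the full theorem of Halbey et al. (2026a), on the same instance and with better constants (Theorem 3). The proof relies on no earlier result.

**Related Works** Linear rates hold for strongly convex objectives with an interior optimizer (Wolfe, 1970), and on strongly convex sets when the gradient is bounded away from zero (Levitin & Polyak, 1966). For general convex sets, Jaggi (2013) and Lan (2013) give $\Omega(1/\varepsilon)$ lower bounds in high dimension.

The closest work is Halbey et al. (2026a). We take from it the model problem, the backward construction stopped at a fixed distance from the optimizer, and the telescoping of reciprocal distances. Our backward step is a geometric form of theirs. The new ingredients are the invariant region and the proof of its invariance.

Halbey et al. (2026b) treat $\ell_q$-balls with $q\ge3$ by a forward contraction argument, which does not cover the Euclidean ball. Grimmer & Liu (2026) and Pokutta (2026a) prove lower bounds for general deterministic and randomized LMO methods, on sets whose dimension grows with the horizon. Pokutta (2026b) shows that, at fixed geometry, other LMO methods attain error $\mathcal O(T^{-4})$.

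The last paper also reports a theorem of Pokutta, cited there as [2026e, Theorem 1], that one starting point in the ball is slow for all horizons. We recover that statement in Corollary 4 and do not claim it as new. We know the theorem only through this report and have not seen its proof, so our comparison of proofs is with Halbey et al. (2026a).

*Table 1. Lower bounds on the distance $r_t$ to the optimizer for FW on the unit ball.*

| Work | Starting point | Bound on $r_t$ |
|---|---|---|
| Halbey et al. (2026a) | depends on the horizon | $1/(\frac83t+18)$ |
| Pokutta, as reported in Pokutta (2026b) | one for all horizons | $\Omega(1/t)$ |
| **Theorem 3 and Corollary 4** | one for all horizons | $1/(2t+4)$ |

**Preliminaries** Norms are Euclidean, and $B_R(z)$ is the closed ball with center $z$ and radius $R$. A differentiable function $f$ is $\mu$-strongly convex and $L$-smooth if, for all $x,y$,

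$$\tfrac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|y-x\|^2 .$$

A compact convex set $\mathcal X$ is smooth and strongly convex if there are $\alpha,\beta>0$ such that $B_\beta(x-\beta n)\subseteq\mathcal X\subseteq B_\alpha(x-\alpha n)$ for each boundary point $x$ and each outer unit normal $n$ at $x$. A ball of radius $R$ qualifies with $\alpha=\beta=R$. We write $x^*$ for the optimizer of $(\mathcal P)$. The mark [↓] refers to a proof in the appendix.

## 2. Model Problem Setup

Fix $d\ge2$ and a unit vector $p\in\mathbb R^d$, and let $B=B_1(0)$. The instance of Halbey et al. (2026a) is

$$\min_{x\in B}\ f(x)=\|x-p\|^2,\tag{$\mathcal P_B$}$$

with $\mu=L=2$ and $x^*=p$. On a general problem $(\mathcal P)$, FW iterates

$$v_t\in\arg\min_{v\in\mathcal X}\langle\nabla f(x_t),v\rangle,\qquad x_{t+1}=x_t+\gamma_t(v_t-x_t).$$

*Exact line search* chooses $\gamma_t\in[0,1]$ to minimize $f(x_{t+1})$. The *short step* is

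$$\gamma_t=\min\Big\{1,\ \frac{\langle\nabla f(x_t),x_t-v_t\rangle}{L\|x_t-v_t\|^2}\Big\}.$$

For $x\ne p$, define the residual and the direction to the optimizer by

$$r(x)=\|p-x\|,\qquad v(x)=\frac{p-x}{r(x)},$$

so that $x=p-r(x)v(x)$. All we need about the algorithm is the following standard description.

**Lemma 1 (FW step).** [↓ A] *On $(\mathcal P_B)$, both step-size rules send $x\in B\setminus\{p\}$ to the point $\Phi(x)$ of the segment $[x,v(x)]$ nearest to $p$. The map $\Phi$ is continuous on $B\setminus\{p\}$.*

## 3. Finding Slow Trajectories

We want trajectories on which $1/r$ grows by at most a constant per step. Fix a two-dimensional subspace $E$ containing $p$, and let

$$S=\big\{\,p-rv\ :\ v\in E,\ \ \|v\|=1,\ \ 0<r\le\tfrac12,\ \ \langle p,v\rangle\ge1-r\,\big\}.$$

These points are feasible, because

$$\|p-rv\|^2=1-2r\langle p,v\rangle+r^2\le1-r(2-3r)<1.\tag{1}$$

To find a predecessor of $y\in S$, draw the chord of the unit circle of $E$ that passes through $y$ and is perpendicular to $p-y$. Let $v$ be an endpoint nearest to $p$. Then move from $p$ in direction $-v$ until the line of the chord is reached, at a point $x$.

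```
                       p = (b,c)
                     / |
                 r /   | ρ
                 /     |
      ---------x-------y---------------v
          (b-rw,s)   (b,s)           (w,s)
```

*Figure 1. The backward step, in the coordinates of Appendix B. At $x$ the LMO returns $v$, and the line search stops at $y$.*

Moving along the chord from $y$ to $v$ does not decrease the inner product with $p$. Hence

$$\langle p,v\rangle\ \ge\ \langle p,y\rangle\ \ge\ 1-r(y),$$

and this is the inequality that keeps $x$ in $S$. It is obtained afresh in every step, so there is no accumulated error to control.

**Lemma 2 (Backward step).** [↓ B] *For every $y\in S$ with $r(y)\le\frac14$ there is an $x\in S$ with $\Phi(x)=y$ and*

$$1\le\frac1{r(y)}-\frac1{r(x)}\le2.\tag{2}$$

## 4. Lower Bound

We start on the segment from $0$ to $p$, very close to $p$, and apply Lemma 2 until the residual exceeds $\frac14$. The left inequality in (2) ensures that this happens. The right inequality shows that the same points, read in reverse order, form an FW trajectory with $1/r(x_t)\le2t+4$. Rescaling gives the theorem.

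**Theorem 3 (Lower bound).** [↓ C] *Let $d\ge2$, $\mu>0$ and $D>0$, and let $p\in\mathbb R^d$ be a unit vector. Consider the compact, smooth and strongly convex set $\mathcal X=B_{D/2}(0)$ of diameter $D$, and the $\mu$-strongly convex, $\mu$-smooth function $f(x)=\frac\mu2\|x-\frac D2p\|^2$. For every $T\in\mathbb N$ there is an $x_0\in\mathcal X$ from which FW, with exact line search or with short steps, satisfies*

$$f(x_t)-f(x^*)\ \ge\ \frac{\mu D^2}{32\,(t+2)^2}\tag{3}$$

*for $t=0,\dots,T$.*

For $t\ge1$, the right side of (3) is at least $\mu D^2/(288\,t^2)$. Thus FW needs $\Omega(\sqrt{\mu D^2/\varepsilon})$ iterations in the worst case. Since neither the instance nor the bound depends on $T$, compactness also removes the horizon from the starting point.

**Corollary 4 (One start for all horizons).** [↓ C] *In Theorem 3, a single $x_0\in\mathcal X$ can be chosen so that (3) holds for all $t\ge0$.*

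## 5. Conclusion and Future Work

The $\Omega(1/\sqrt\varepsilon)$ lower bound for FW on smooth, strongly convex sets follows from repeatedly choosing the nearer endpoint of a chord. Our argument uses that the LMO of the unit ball returns the normalized negative gradient. It would be interesting to know whether a comparison of the same kind also shortens the lower-bound proofs for $\ell_q$-balls, where this property fails.

## A. Problem Setup

**Proof of Lemma 1.** Since $\nabla f(x)=-2r(x)v(x)$, the unique LMO answer is $v=v(x)$. We have $v\ne x$, as otherwise $p=(1+r(x))v$ would not be a unit vector. Moreover,

$$f(x+\gamma(v-x))=f(x)-\gamma\langle\nabla f(x),x-v\rangle+\gamma^2\|x-v\|^2,$$

where $\langle\nabla f(x),x-v\rangle\ge0$. The minimizer over $\gamma\in[0,1]$ is therefore the short step with $L=2$. So both rules select the point of $[x,v]$ nearest to $p$. Continuity follows from the formulas for $v(x)$ and for the short step. ∎

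## B. Finding Slow Trajectories

**Proof of Lemma 2.** Let $\rho=r(y)\le\frac14$. Choose orthonormal coordinates on $E$ in which $v(y)=(0,1)$ and $p=(b,c)$ with $b\ge0$. Then $y=(b,s)$, where $s=c-\rho$. Since $y\in S$, we have $1-\rho\le c\le1$, and so

$$\tfrac12\le1-2\rho\le s\le1-\rho.\tag{4}$$

Define

$$r=\frac\rho s,\qquad w=\sqrt{1-s^2},\qquad v=(w,s),\qquad x=p-rv=(b-rw,\ s).$$

Then $r(x)=r$ and $v(x)=v$. Also $b\le w$, because $y\in B$ by (1).

*The point $x$ lies in $S$.* By (4), $\rho\le r\le2\rho\le\frac12$. Using $0\le b\le w$ and $b^2+c^2=1$, we get

$$\langle p,v\rangle=bw+cs\ \ge\ b^2+cs=1-c\rho\ \ge\ 1-r.$$

*Its successor is $y$.* The segment $[x,v]$ is horizontal at height $s$, and it contains $y$ because $b-rw\le b\le w$. The vector $p-y=(0,\rho)$ is vertical. Hence $y$ is the point of the segment nearest to $p$, that is, $\Phi(x)=y$.

*The bound (2) holds.* We have $\frac1\rho-\frac1r=\frac{1-s}\rho$, which lies in $[1,2]$ by (4). ∎

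## C. Proof of the Lower Bound

**Proof of Theorem 3.** Consider first $(\mathcal P_B)$, which is the case $\mu=D=2$. The point $y_0=\big(1-\frac1{2T+4}\big)p$ has $v(y_0)=p$ and $1/r(y_0)=2T+4$, so it lies in $S$. As long as $1/r(y_k)\ge4$, let $y_{k+1}\in S$ be the predecessor of $y_k$ given by Lemma 2.

Each step lowers $1/r$ by at least $1$, so the process stops at an index $N$ with $1/r(y_N)<4$. Each step lowers $1/r$ by at most $2$, so $N>T$. The points $x_t=y_{N-t}$ satisfy $x_{t+1}=\Phi(x_t)$, so by Lemma 1 they are the FW iterates from $x_0$ under either rule. Summing (2) gives

$$\frac1{r(x_t)}\le\frac1{r(x_0)}+2t\le2t+4\qquad(t=0,\dots,T).\tag{5}$$

For general $\mu$ and $D$, the substitution $x\mapsto\frac D2x$ multiplies the LMO answers by $\frac D2$ and leaves both step sizes unchanged, with $L=\mu$. Hence the points $\frac D2x_t$ are FW iterates for the instance in the theorem. By (5), their primal gaps are

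$$\frac{\mu D^2}8\,r(x_t)^2\ \ge\ \frac{\mu D^2}{32\,(t+2)^2}.\qquad∎$$

**Proof of Corollary 4.** By the same scaling it suffices to treat $(\mathcal P_B)$. Let $x_t^{(T)}$ be the trajectory constructed above for horizon $T$. Pass to a subsequence of horizons along which $x_0^{(T)}$ converges to some $x_0\in B$, and let $x_t$ be the FW iterates from $x_0$.

Suppose that $x_t^{(T)}\to x_t$. Then (5) gives $r(x_t)\ge1/(2t+4)>0$. Hence $\Phi$ is continuous at $x_t$, and $x_{t+1}^{(T)}\to x_{t+1}$. By induction, $r(x_t)\ge1/(2t+4)$ for every $t\ge0$. ∎
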